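# When does learning with bounded mind changes yield classification from texts?

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith, Wiehagen and Zeugmann (1997) asked whether every indexed family that is learnable from texts with at most $m$ mind changes can be classified, from texts, against all other languages. Jain (2001) refuted this with families that contain an infinite language. We determine exactly when such a classification exists: a class learnable with boundedly many mind changes is classifiable iff its index set is limit recursive. For every $m\ge 1$ we give a counterexample that consists of finite languages and is learnable from informants without mind changes. We also determine, for every oracle, the worst-case cost of classifying indexed families of finite languages. If the oracle computes the halting problem, the optimal mind change bound is $2m+2$. If it does not, the optimal bound is the ordinal $\omega\cdot(m+1)$ when $m=0$ or the oracle is high. In all remaining cases some family cannot be classified at all. This trichotomy extends to learners with ordinal mind change bounds.

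## 1 Introduction

In the model of Gold (1967), a learner reads data about a language and must converge to a grammar for it. The data form either a *text*, which lists the members of the language, or an *informant*, which labels every number as a member or a nonmember. A classifier reads the same data, but must converge only to the name of a class that contains the language (Wiehagen and Smith (1995)). If the given classes cover $2^N$, the classifier has to succeed on every set, whereas a learner may behave arbitrarily outside its class.

Smith, Wiehagen and Zeugmann (1997) turned a learner that identifies an indexed family $\mathcal L$ from informants with $m$ mind changes into a classifier for a partition of $2^N$ into $m+2$ classes, the first $m+1$ of which make up $\mathcal L$. They asked whether this can be done for texts. Jain (2001) gave a counterexample for each $m$. His counterexamples contain an infinite language, and a locking sequence argument then defeats every classifier, computable or not. This leaves three questions. Are infinite languages the only obstacle? Which families do have the partition? How many mind changes does the classifier need when it exists?

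We answer all three.

1. A class of r.e. languages can be classified from texts against its complement iff it is confidently learnable and its index set is limit recursive (Theorem 6). For a class learnable with $m$ mind changes, the index set alone therefore decides whether the partition exists (Corollary 7).

2. For indexed families with $m=0$, infinite languages are the only obstacle. For every $m\ge1$ there is a counterexample made of finite languages. From informants, it can be learned without mind changes and classified with two (Theorem 8).

3. Consider the indexed families of finite languages that are learnable from texts with $m$ mind changes. Let $K$ be the halting problem. The least mind change bound with which an oracle $A$ can classify all these families is as follows (Corollary 13).

| Oracle | $m=0$ | $m\ge 1$ |
|---|---|---|
| $K\le_T A$ | $2$ | $2m+2$ |
| $K\not\le_T A$, $A$ high | $\omega$ | $\omega\cdot(m+1)$ |
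| $A$ not high | $\omega$ | some family has no classifier |

The table remains valid with any recursive ordinal in place of $m$. Its bounds place no effectiveness requirement on the mind change counter. If the counter must compute ordinal notations, as in Freivalds and Smith (1993), the exact bound for the families classifiable without an oracle is $\omega^2\cdot(m+1)$ (Theorems 9 and 11).

Classification with oracles was studied by Gasarch, Pleszkoch, Stephan and Velauthapillai (1998) and by Stephan (2001), who distinguishes topological from computational obstacles. Case, Kinber, Sharma and Stephan (2004) treat recursive input languages, including Turing degrees and classification from positive data. Our results concern the cost of classification as a function of the mind change bound of a learner.

Several ingredients are known. Confident learning is due to Osherson, Stob and Weinstein (1986). The necessity of finite languages is immediate from Jain's Lemma 5, and has an analogue for refuting learners (Mukouchi and Arikawa (1993)). The lower bound $2m+2$ is an alternating chain argument of the kind used for the difference hierarchy; see Becher and Grigorieff (2013). Selivanov (1984) and Hoyrup and Rojas (2014) compare what can be decided about an r.e. set from a grammar and from an enumeration. Theorem 6 is in that spirit, but our classifiers must also converge on sets that are not r.e. For the transfinite bounds we use an ordering device of Ershov (1968) and the Nonspeedup Theorem of Beigel, Gasarch, Gill and Owings (1993).

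## 2 Notation and criteria

We follow Rogers (1967) for recursion theory. $N$ is the set of natural numbers and $\mathcal E$ is the class of r.e. sets. $W_e$ is the r.e. set with grammar $e$, and $W_{e,t}$ is its finite part enumerated in $t$ steps. $K$ is the halting problem, $A'$ is the jump of $A$, and $A$ is *high* if $K'\le_T A'$. By the limit lemma, a set is recursive in $A'$ iff it is the pointwise limit of an $A$-recursive approximation. The ordinal product $\delta\cdot\beta$ means $\beta$ copies of $\delta$.

The *index set* of $\mathcal L\subseteq\mathcal E$ is $\mathrm{Ind}(\mathcal L)=\{e\mid W_e\in\mathcal L\}$. An *indexed family* is a class $\{L_0,L_1,\dots\}$ for which "$x\in L_i$" is decidable in $x$ and $i$. In constructions, subscripted letters $a,b,c$ denote pairwise distinct numbers under a fixed recursive coding.

A *text* for $X\subseteq N$ is an infinite sequence over $N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $X$. An *informant* for $X$ lists the pairs $(x,1)$ for $x\in X$ and $(x,0)$ for $x\notin X$. The letters $\sigma,\tau$ denote finite sequences, $\Lambda$ is the empty sequence, and $\preceq$ is the prefix relation.

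A *machine* is a total map from finite sequences to $N\cup\{?\}$ that never returns to $?$ after outputting a number. Machines are recursive unless an oracle is mentioned. A *mind change* is a change of output from one number to another.

**Definition 1 (after Freivalds and Smith (1993))** A *counter* for $\mathbf M$ assigns an ordinal $o(\sigma)$ to each $\sigma$ with $\mathbf M(\sigma)\ne{?}$. For such $\sigma$ and all $\tau\succeq\sigma$ we require $o(\tau)\le o(\sigma)$, with strict inequality if $\mathbf M(\tau)\neq\mathbf M(\sigma)$.

(a) $\mathbf M$ has *bound* $\alpha$ if it has a counter with all values at most $\alpha$.

(b) $\mathbf M$ has *effective bound* $\alpha$ if such a counter is given by a partial recursive function whose values are notations in Kleene's $\mathcal O$, all $\le_{\mathcal O}$ a fixed notation for $\alpha$.

**Definition 2** $\mathbf M$ *identifies* $\mathcal L$ if it converges to a grammar for $L$ on every text for every $L\in\mathcal L$.

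(a) $\mathbf{TxtEx}_\alpha$ consists of the classes identified by a recursive machine with bound $\alpha$. $\mathbf{InfEx}_\alpha$ is the analogue for informants.

(b) $\mathbf M$ is *confident* if its output is eventually constant, possibly $?$, on every text for every subset of $N$.

(c) $\mathbf M$ is *class preserving* for $\mathcal L$ if every number it outputs is a grammar for a member of $\mathcal L$.

For finite $m$, part (a) is the usual criterion, because a learner can be frozen after its $m$-th mind change. Every machine with a bound is confident.

**Definition 3** $\mathcal L$ is *$A$-classifiable* if some $A$-recursive machine converges to *accept* on every text for every member of $\mathcal L$, and to *reject* on every text for every member of $2^N-\mathcal L$. We omit $A$ when $A=\emptyset$. Classification from informants is defined likewise.

The problem of Smith, Wiehagen and Zeugmann asks for a partition $(\mathcal L_1,\dots,\mathcal L_{m+2})$ of $2^N$ with $\mathcal L_1\cup\dots\cup\mathcal L_{m+1}=\mathcal L$, together with a machine that converges to $j$ on all texts for members of $\mathcal L_j$. We call this a *classifiable partition for $\mathcal L$*. As in Jain (2001), parts may be empty. Such a partition exists iff $\mathcal L$ is classifiable: merge the first $m+1$ answers in one direction, and take $\mathcal L_1=\mathcal L$ in the other. Merging creates no mind changes, so our lower bounds apply to every such partition.

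## 3 Results

We begin with four elementary facts. The first is the locking sequence argument of Blum and Blum (1975), as used by Jain (2001).

**Lemma 4**

(a) If $\mathcal L\subseteq\mathcal E$ is $A$-classifiable for some $A$, then all members of $\mathcal L$ are finite.

(b) If $\mathcal L\in\mathbf{TxtEx}_\alpha$, there is a map $\rho$ from $\mathcal L$ to the ordinals $\le\alpha$ with $\rho(L')<\rho(L)$ whenever $L\subsetneq L'$.

(c) If $\mathcal L$ is an indexed family of finite languages, then $\mathrm{Ind}(\mathcal L)$ is $\Sigma^0_2$.

(d) An indexed family in $\mathbf{InfEx}_0$ is classifiable from informants with at most two mind changes.

PROOF. (a) Let $L\in\mathcal L$. There is a sequence $\sigma$ with content in $L$ such that all its extensions with content in $L$ are accepted. Otherwise we could build a text for $L$ with infinitely many segments that are not accepted. Hence every $X$ with $\mathrm{content}(\sigma)\subseteq X\subseteq L$ lies in $\mathcal L$. Since $\mathcal L$ is countable, $L$ is finite.

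(b) Let $\mathbf M$ be the learner and $o$ its counter. Let $\rho(L)$ be the least value $o(\sigma)$ with $\mathrm{content}(\sigma)\subseteq L$, and let $\sigma$ attain it. On a text for $L$ extending $\sigma$, no mind change occurs after $\sigma$. So $\mathbf M(\sigma)$ is a grammar for $L$. On a text for $L'$ extending $\sigma$, a further mind change must occur. Thus $\rho(L')<\rho(L)$.

(c) $W_e\in\mathcal L$ iff there are $i,t$ with $W_e=W_{e,t}$ and $L_i=W_{e,t}$. Both equations are $\Pi^0_1$.

(d) Reject until the learner has made its conjecture, on a segment $\tau$, and some $L_i$ consistent with $\tau$ has been found. From then on, accept as long as the data agree with $L_i$. This is correct because at most one member of the family is consistent with $\tau$. ■

The next lemma builds a classifier from a learner.

**Lemma 5** Let $\mathcal L$ be a class of finite languages, identified by a confident $A$-recursive machine $\mathbf M$. Let $g:N^2\to\{0,1\}$ be $A$-recursive. Suppose that, for every number $e$ output by $\mathbf M$, $\lim_t g(e,t)$ is $1$ if $W_e\in\mathcal L$ and is $0$ otherwise. Define $\mathbf C$ to accept $\sigma$ if
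$$e=\mathbf M(\sigma)\neq{?},\qquad g(e,|\sigma|)=1,\qquad \mathrm{content}(\sigma)=W_{e,|\sigma|},$$
and to reject $\sigma$ otherwise. Then $\mathbf C$ witnesses that $\mathcal L$ is $A$-classifiable.

PROOF. Consider a text for $X\subseteq N$. If $\mathbf M$ converges to $?$, or to some $e$ with $W_e\notin\mathcal L$, then $X\notin\mathcal L$ and $\mathbf C$ converges to reject.

Otherwise $\mathbf M$ converges to some $e$ with $W_e\in\mathcal L$. Since $\mathbf M$ identifies $\mathcal L$, we have $X\in\mathcal L$ iff $X=W_e$. As $W_e$ is finite, $\mathbf C$ accepts a sufficiently long segment iff its content equals $W_e$. So $\mathbf C$ converges to accept if $X=W_e$, and to reject otherwise. ■

**Theorem 6** A class $\mathcal L\subseteq\mathcal E$ is $A$-classifiable iff

(i) some confident $A$-recursive machine identifies $\mathcal L$,

(ii) $\mathrm{Ind}(\mathcal L)\le_T A'$, and

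(iii) all members of $\mathcal L$ are finite.

If $A$ is not high, in particular if $A=\emptyset$, then (iii) follows from (i) and (ii).

PROOF. Sufficiency follows from Lemma 5 and the limit lemma.

Conversely, let $\mathbf C$ be an $A$-recursive classifier. Lemma 4(a) gives (iii). Running $\mathbf C$ on a text for $W_e$ computed from $e$ gives (ii). For (i), output a canonical grammar for $\mathrm{content}(\sigma)$ when $\mathbf C$ accepts $\sigma$, and otherwise repeat the previous output, initially $?$. This machine identifies $\mathcal L$, by (iii). On a text for a set outside $\mathcal L$, only finitely many segments are accepted, so it converges there too.

For the last assertion, assume (i) and (ii), and let $L\in\mathcal L$ be infinite. A locking sequence for the learner on $L$ gives a finite $D\subseteq L$ such that no $X$ with $D\subseteq X\subsetneq L$ is in $\mathcal L$. Fix a one-one recursive enumeration of $L$. Choose a recursive $f$ such that $W_{f(e)}$ consists of $D$ and the first $\mathrm{card}(W_e)$ elements of this enumeration. Then $W_e$ is infinite iff $f(e)\in\mathrm{Ind}(\mathcal L)$. Since $\{e\mid W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete, $A$ is high. ■

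**Corollary 7** For $m\in N$ and $\mathcal L\in\mathbf{TxtEx}_m$, the following are equivalent.

(a) There is a classifiable partition $(\mathcal L_1,\dots,\mathcal L_{m+2})$ for $\mathcal L$.

(b) $\mathrm{Ind}(\mathcal L)\le_T K$.

(c) There is such a partition with $\mathcal L_1,\dots,\mathcal L_{m+1}\in\mathbf{TxtEx}_0$.

Suppose moreover that the learner is class preserving, or that $m=0$ and $\mathcal L$ is an indexed family. Then (a)–(c) hold iff all members of $\mathcal L$ are finite.

PROOF. Theorem 6 shows that (a) and (b) are equivalent, and (c) clearly implies (a).

Assume (a), and let $\mathbf M$ identify $\mathcal L$ with bound $m$. Count the first numerical output and each mind change as one conjecture. Let $h(X)$ be the largest number of conjectures that $\mathbf M$ makes on a sequence with content in $X$. For $1\le j\le m+1$, put $\mathcal L_j=\{L\in\mathcal L\mid h(L)=j\}$. These classes partition $\mathcal L$.

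If $L\in\mathcal L_j$, every sequence with content in $L$ that produces $j$ conjectures ends in a grammar for $L$, since it extends to a text for $L$. Searching for such a sequence over the data received shows that $\mathcal L_j\in\mathbf{TxtEx}_0$. Also, $h(X)$ is computable in the limit from any text for $X$. Combining this computation with a classifier for $\mathcal L$ gives (c).

For the last assertion, finiteness is necessary by Lemma 4(a). For a class preserving learner it is sufficient by Lemma 5, with $g$ constantly $1$. Finally, a learner without mind changes for an indexed family can be made class preserving. Delay its conjecture, made on $\tau$, until some $L_i\supseteq\mathrm{content}(\tau)$ is found. The conjecture is then a grammar for $L_i$. ■

For $m\ge1$, finiteness is not sufficient. Taking $S$ to be $\Sigma^0_2$-complete in the next theorem gives counterexamples that defeat every oracle that is not high.

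**Theorem 8** Let $S$ be a $\Sigma^0_2$ set and let $m\ge1$.

(a) There is an indexed family $\mathcal G\in\mathbf{TxtEx}_m-\mathbf{TxtEx}_{m-1}$ of finite languages such that

(a.1) $\mathcal G\in\mathbf{InfEx}_0$, and $\mathcal G$ is classifiable from informants with two mind changes;

(a.2) for every $A$, $\mathcal G$ is $A$-classifiable iff $S\le_T A'$.

(b) There is an indexed family $\mathcal P\in\mathbf{TxtEx}_1$ of languages with at most two elements that has an $A$-recursive classifier, from texts or even from informants, only if $S\le_T A'$.

PROOF. Choose a recursive function $v(e,s)$, nondecreasing in $s$, such that $n_e=\sup_s v(e,s)$ is finite iff $e\in S$. Let $s(e,n)$ be the least $s$ with $v(e,s)>n$. This partial function has a recursive graph and is defined iff $n<n_e$.

(a) Put
$$G_{e,n}=\{a_{e,0},\dots,a_{e,n}\}\cup\{b_{e,n,s}\mid s=s(e,n)\},\qquad D_j=\{c_0,\dots,c_j\}.$$
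Let $\mathcal G$ consist of $D_0,\dots,D_m$ and all $G_{e,n}$ with $n\in N$ and $n\le n_e$. These sets are finite and uniformly recursive, and the condition $n\le n_e$ is r.e. So $\mathcal G$ is an indexed family. By Lemma 4(b), the chain $D_0\subsetneq\dots\subsetneq D_m$ keeps it out of $\mathbf{TxtEx}_{m-1}$.

The sets $U_e=\{a_{e,n}\mid n\le n_e\}$ are uniformly r.e. If $e\in S$, then $U_e=G_{e,n_e}$. Otherwise $U_e$ is infinite. Hence
$$U_e\in\mathcal G\iff e\in S.\tag{1}$$

A text learner acts as follows. If the first number it sees lies in $D_m$, it conjectures $D_j$ for the largest $j\le m$ such that $c_j$ has appeared. Otherwise it conjectures $U_e$ on first seeing an element $a_{e,n}$, and it settles permanently on $G_{e,n}$ on first seeing an element $b_{e,n,s}$ with $s=s(e,n)$. It makes at most $m$ mind changes. It identifies $\mathcal G$, because a member $G_{e,n}$ with no $b$-element equals $U_e$.

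An informant learner waits for a pair of data $(a_{e,n},1)$ and $(a_{e,n+1},0)$, or for $(c_0,1)$ together with the labels of $c_1,\dots,c_m$. On a member of $\mathcal G$, one of these events occurs and determines the language. With Lemma 4(d), this proves (a.1).

If $\mathcal G$ is $A$-classifiable, then $S\le_T A'$ by (1) and Theorem 6. Conversely, let $S\le_T A'$. Each conjecture of the text learner either has the form $U_e$ or is certainly a member of $\mathcal G$. By padding, we can read from the grammar which case applies and what $e$ is. By (1), an $A$-recursive approximation to $S$ supplies the function $g$ of Lemma 5. This proves (a.2).

(b) Let $\mathcal P=\{\{2e\}\mid e\in S\}\cup\{\{2e,2s+1\}\mid e,s\in N\}$. It is indexed by listing all its two-element members together with the sets $\{2e\}\cup\{2s+1\mid s=s(e,n)\}$ for $e,n\in N$. Conjecturing the data seen, whenever there are one or two of them, identifies $\mathcal P$ with one mind change. Running a classifier on data for $\{2e\}$ decides $e\in S$ in the limit. ■

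Part (b) also bears on the informant theorem quoted by Jain (2001). Since $\mathcal P\in\mathbf{InfEx}_1$, that statement needs a restriction on the hypothesis space when $m\ge1$. It does hold if the conjectures are indices in an indexing of the family, for then one can accept while the current conjecture agrees with the data.

We turn to the number of mind changes, starting with upper bounds.

**Theorem 9** Let $\mathcal L\in\mathbf{TxtEx}_\alpha$.

(a) If $\mathcal L$ is an indexed family of finite languages, then it is $K$-classifiable with bound $2\cdot\alpha+2$.

(b) If $\mathcal L$ is $A$-classifiable, then it is $A$-classifiable with bound $\omega\cdot(\alpha+1)$.

(c) If $\mathcal L$ is classifiable and $\alpha=m$ is finite, then it is classifiable with effective bound $\omega^2\cdot(m+1)$.

PROOF. (a) By Lemma 4(c), the canonical indices of the members of $\mathcal L$ can be enumerated with oracle $K$. Accept $\sigma$ if $\mathrm{content}(\sigma)$ is enumerated within $|\sigma|$ steps, and reject otherwise.

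On a text for a member of $\mathcal L$, this machine converges to accept. On any text, the accepted sets form an ascending chain in $\mathcal L$, which is finite by Lemma 4(b). On a text for a nonmember, the content eventually outgrows each accepted set. So the machine converges to reject.

Let the counter be $2\cdot\alpha+2$ until the first acceptance. Afterwards, with $D$ the most recently accepted set, let it be $2\cdot\rho(D)+1$ while the machine accepts and $2\cdot\rho(D)$ while it rejects. A rejection after accepting $D$ means that the content has outgrown $D$. Any different set $D'$ accepted later satisfies $D\subsetneq D'$, and so $2\cdot\rho(D')+1<2\cdot\rho(D)$. Thus this is a counter.

(b) Let $\mathbf M$ identify $\mathcal L$ with a counter $o_{\mathbf M}$ bounded by $\alpha$. By Theorem 6, the members of $\mathcal L$ are finite and $\mathrm{Ind}(\mathcal L)$ has an $A$-recursive approximation $g$. Let $\mathbf C$ be the classifier of Lemma 5.

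Call $t$ an *event for $e$* if one of the following holds:

- $t=0$;
- $t>0$ and $g(e,t)\neq g(e,t-1)$;
- $t>0$, $g(e,t)=1$ and $W_{e,t}\ne W_{e,t-1}$.

Each $e$ has finitely many events, because $W_e$ is finite whenever $\lim_t g(e,t)=1$. Let $Q$ be the set of pairs $(e,t)$ with $t$ an event for $e$. Following Ershov (1968), order $Q$ by increasing $e$ and, for equal $e$, by *decreasing* $t$. This order has type $\omega$.

If $\mathbf M(\sigma)=e\neq{?}$, put $q(\sigma)=(e,t)$, where $t$ is the largest event for $e$ with $t\le|\sigma|$. Let $d(\sigma)$ be the number of mind changes of $\mathbf C$ within the longest run of consecutive prefixes, ending at $\sigma$, on which $q$ is defined and constant. During this run, $\mathbf C$ either always rejects, or accepts exactly when the content equals one fixed finite set. Hence $d(\sigma)\le2$. Put
$$o(\sigma)=\bigl(o_{\mathbf M}(\sigma),\,q(\sigma),\,2-d(\sigma)\bigr)\in(\alpha+1)\times Q\times\{0,1,2\}.$$
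In the lexicographic order this set has type $\omega\cdot(\alpha+1)$. Add a top element and use it as $o(\sigma)$ while $\mathbf M(\sigma)={?}$; during that time $\mathbf C$ rejects.

Suppose $\mathbf M(\sigma)\ne{?}$, and extend $\sigma$ by one symbol. If $\mathbf M$ changes its mind, the first coordinate drops. Otherwise that coordinate does not increase, and $q$ either drops or stays fixed. If $q$ stays fixed, the third coordinate drops when $\mathbf C$ changes its mind and is unchanged when it does not. So $o$ is a counter with the required bound.

(c) In the proof of (b), take $A=\emptyset$ and let $o_{\mathbf M}$ be $m$ minus the number of mind changes so far. Then $Q$ and $o$ are recursive. Regard $o$ as taking values in $\{0,\dots,m\}\times Q\times N$ with a top element. This is a recursive well-order of type $\omega^2\cdot(m+1)+1$.

Its successor elements are exactly the triples with positive last coordinate, and their predecessors are computable. For each limit element we can compute an increasing sequence cofinal below it. Effective transfinite recursion therefore gives a recursive order preserving map into $\mathcal O$ that sends each element to a notation for its position. Composing $o$ with this map proves (c). ■

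For the lower bounds we need the relativized Nonspeedup Theorem, whose short proof we include.

**Lemma 10 (Beigel, Gasarch, Gill and Owings (1993))** Let $n\ge1$. Suppose that, uniformly in $y\in N^n$, one can enumerate with oracle $A$ at most $n$ vectors in $\{0,1\}^n$, among them $(K(y_1),\dots,K(y_n))$. Then $K\le_T A$.

PROOF. Use induction on $n$; the case $n=1$ is clear. Suppose that for every $y\in N^{n-1}$ there is a $z$ such that the list for $(y,z)$ contains two vectors differing only in the last place. Searching for such a $z$ and deleting the last coordinate gives the hypothesis for $n-1$.

Otherwise, fix a $y$ with no such $z$. For each $z$, exactly one vector in the list for $(y,z)$ begins with $(K(y_1),\dots,K(y_{n-1}))$. Its last entry is $K(z)$. ■

The next theorem shows that all three upper bounds are attained, by families that are easy to handle from informants.

**Theorem 11** For each recursive ordinal $\alpha$ there are classifiable indexed families $\mathcal F,\mathcal F^*\in\mathbf{TxtEx}_\alpha\cap\mathbf{InfEx}_0$ of finite languages with the following properties.

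(a) No classifier for $\mathcal F$, with any oracle, has a bound below $2\cdot\alpha+2$.

(b) If $K\not\le_T A$, no $A$-recursive classifier for $\mathcal F$ has a bound below $\omega\cdot(\alpha+1)$.

(c) No recursive classifier for $\mathcal F^*$ has an effective bound below $\omega^2\cdot(\alpha+1)$.

PROOF. Fix a recursive well-order $R$ of type $\alpha+1$, and write $\|r\|$ for the position of $r\in R$. A *path* is a finite sequence
$$p=((r_1,x_1),\dots,(r_k,x_k))$$
with $r_i\in R$, $x_i\in N$ and $\|r_1\|>\dots>\|r_k\|$. Its *height* $\mathrm{ht}(p)$ is $\|r_k\|$. The empty path has height $\alpha+1$.

Let $Z=(Z_x)_{x\in N}$ be a uniformly r.e. sequence of finite sets, with a fixed enumeration. Put $F_\Lambda=\emptyset$. If the path $q$ extends $p$ by one pair $(r,x)$, put
$$F_q=F_p\cup\{c_p,a_q\}\cup\{b_{q,j,s}\mid j\text{ enters }Z_x\text{ exactly at stage }s\}.$$
Then $\mathcal F(Z)=\{F_q\mid q\ne\Lambda\}$ is an indexed family of finite languages. The $a$-elements of $F_q$ determine $q$. So for $q\neq\Lambda$:
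$$\text{if $X$ has the same $a$-elements as $F_q$, then } X\in\mathcal F(Z)\iff X=F_q.\tag{2}$$

**Claim 12** $\mathcal F(Z)$ is classifiable and belongs to $\mathbf{TxtEx}_\alpha\cap\mathbf{InfEx}_0$.

PROOF. A text learner keeps a current path, initially $\Lambda$. On reading $a_q$ with $q$ a proper extension of the current path, it moves to $q$ and conjectures $F_q$. This learner is class preserving and identifies $\mathcal F(Z)$. Once it has made a conjecture, the height of its path is a counter bounded by $\alpha$. Lemma 5, with $g$ constantly $1$, gives a classifier. An informant learner waits for $(a_q,1)$ and $(c_q,0)$ with the same $q$, and then conjectures $F_q$. □

The three lower bounds share one induction. Let $\mathbf C$ classify $\mathcal F(Z)$ with counter $o$. Say that $\sigma$ *belongs to* $p$ if $\mathrm{content}(\sigma)=F_p\cup\{c_p\}$ and $\mathbf C$ rejects $\sigma$. The set $F_p\cup\{c_p\}$ is not in $\mathcal F(Z)$. Hence every sequence with content inside this set has an extension that belongs to $p$.

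With $\delta=2,\omega,\omega^2$ in (a), (b), (c) respectively, we prove by induction on $\mathrm{ht}(p)$ that
$$o(\sigma)\ge\delta\cdot\mathrm{ht}(p)\quad\text{whenever $\sigma$ belongs to $p$.}$$
The case $p=\Lambda$ gives the theorem.

Fix $p$, a sequence $\sigma$ belonging to $p$, and $\gamma<\mathrm{ht}(p)$. Let $\|r\|=\gamma$, and let $q_x$ be $p$ extended by $(r,x)$. Since counters do not increase, the induction hypothesis gives
$$o(\tau)\ge\delta\cdot\gamma\quad\text{if $\tau\succeq\sigma$ and }\mathrm{content}(\tau)\subseteq F_{q_x}\cup\{c_{q_x}\}\text{ for some }x.\tag{3}$$
It suffices to show that $o(\sigma)\ge\delta\cdot\gamma+\delta$, and then to take the supremum over $\gamma<\mathrm{ht}(p)$.

For (a) and (b), let $\mathcal F=\mathcal F(Z)$ with $Z_x=K\cap\{0,\dots,x\}$.

*Part (a).* Extend $\sigma$ to an accepted sequence with content $F_{q_0}$, and then to a sequence that belongs to $q_0$. This forces two mind changes. By (3), $o(\sigma)\ge2\cdot\gamma+2$.

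*Part (b).* Let $\mathbf C$ be $A$-recursive, and fix $n\ge1$. Given $y\in N^n$, put $x=\max_i y_i$ and $q=q_x$. Starting with $\tau=\sigma a_q$, alternate between the following two phases.

1. Append $\#$ to $\tau$ repeatedly. Whenever $\mathbf C$ accepts $\tau$, list the vector whose $i$-th entry is $1$ iff some $b_{q,y_i,s}$ occurs in $\tau$. In parallel, search for an element $z\in F_q-\mathrm{content}(\tau)$. If one is found, go to phase 2.

2. Append $\#$ until $\mathbf C$ rejects $\tau$. Then append $z$ and return to phase 1.

The content of $\tau$ is always a subset of $F_q$ with the same $a$-elements. So phase 2 always ends, by (2). Since $F_q$ is finite, the procedure eventually stays in phase 1 with content $F_q$. Then $\mathbf C$ eventually accepts, and $(K(y_1),\dots,K(y_n))$ is listed.

The lists are uniformly r.e. in $A$, and $K\not\le_T A$. By Lemma 10, some $y$ yields more than $n$ vectors. Different vectors come from different passes through phase 1, and a rejection separates any two passes. So for this $y$ the procedure forces at least $n$ mind changes after $\sigma$. By (3), $o(\sigma)\ge\omega\cdot\gamma+n$. As $n$ was arbitrary, $o(\sigma)\ge\omega\cdot\gamma+\omega$.

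*Part (c).* Let $\mathcal F^*=\mathcal F(Z)$ for the following sequence $Z$, which is defined independently of the objects fixed above. Let $(\varphi_i)$ be the standard numbering of the partial recursive functions. Read $x$ as the code of a tuple $(i,i',\sigma',p',r',k)$, and let $q$ be $p'$ extended by $(r',x)$. If $q$ is not a path, put $Z_x=\emptyset$.

Otherwise, start with $\tau=\sigma'a_q$ and carry out $k$ rounds. A round first computes the number $n=\varphi_{i'}(\tau)$, and then repeats the following steps $n$ times.

1. Append $\#$ until $\varphi_i(\tau)$ is accept.
2. Enumerate a new number $j$ into $Z_x$, at the current stage $s$ of this procedure.
3. Append $\#$ until $\varphi_i(\tau)$ is reject.
4. Append $b_{q,j,s}$.

The set $Z_x$ is finite whether or not the procedure gets stuck. So Claim 12 applies.

Now let $\varphi_i=\mathbf C$, and let $\varphi_{i'}$ compute the notations for the values of $o$. For any $k$, consider the code $x$ of $(i,i',\sigma,p,r,k)$, so that $q=q_x$. Every computation requested by the procedure converges, because $\tau$ extends $\sigma$. If step 1 never ended, $\mathbf C$ would fail to converge to accept on a text for $F_q$. If step 3 never ended, it would fail to converge to reject on a text for $F_q-\{b_{q,j,s}\}$, which is a nonmember by (2). So all $k$ rounds are completed.

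At the start of a round, write $o(\tau)=\omega\cdot\xi+l$ with $l$ finite. The number $n$ is a notation for this ordinal. In $\mathcal O$, notations are positive and the successor of the notation $u$ is $2^u$, so $n>l$. The round forces at least $n$ mind changes, and therefore strictly decreases $\xi$.

After the last round, $\xi\ge\omega\cdot\gamma$ by (3). Hence $\xi\ge\omega\cdot\gamma+k$ before the first round, and $o(\sigma)\ge\omega^2\cdot\gamma+\omega\cdot k$. As $k$ was arbitrary, $o(\sigma)\ge\omega^2\cdot\gamma+\omega^2$. ■

Together these results give the trichotomy.

**Corollary 13** Let $\alpha$ be a recursive ordinal and let $A\subseteq N$. Consider the indexed families of finite languages in $\mathbf{TxtEx}_\alpha$.

(a) If $K\le_T A$, all of them are $A$-classifiable. The least bound that suffices for all of them is $2\cdot\alpha+2$.

(b) If $K\not\le_T A$, and either $\alpha=0$ or $A$ is high, all of them are $A$-classifiable. The least bound that suffices for all of them is $\omega\cdot(\alpha+1)$.

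(c) If $\alpha\ge1$ and $A$ is not high, one of them is not $A$-classifiable.

PROOF. Part (a) follows from Theorems 9(a) and 11(a). In (b), classifiability follows from Corollary 7 if $\alpha=0$, and from Lemma 4(c) and Theorem 6 if $A$ is high. Theorems 9(b) and 11(b) then give the bound. For (c), apply Theorem 8(a) with $m=1$ and a $\Sigma^0_2$-complete set $S$. ■

Finally, high oracles suffice in Corollary 13 only because the learner has a mind change bound. Every class of finite languages is identifiable in the limit, but without such a bound the halting problem itself can be required for classification.

**Theorem 14** There is an indexed family $\mathcal H$ of pairwise incomparable finite languages that is $A$-classifiable iff $K\le_T A$.

PROOF. For a finite sequence $u$ of numbers, put $P_u=\{a_v\mid\Lambda\ne v\preceq u\}$. For $u=(x_1,\dots,x_k)$ with $k\ge1$ and $x_1,\dots,x_{k-1}\in K$, put
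$$H_u=P_u\cup\{b_{u,s}\mid x_k\text{ enters $K$ exactly at stage }s\}.$$
These sequences $u$ form an r.e. set, so the sets $H_u$ form an indexed family $\mathcal H$. If $H_u\subseteq H_v$ with $u\ne v$, then $u$ is a proper prefix of $v$. The last entry of $u$ then lies in $K$, so $H_u$ contains some $b_{u,s}\notin H_v$, a contradiction. Thus the members are pairwise incomparable.

The correctness proof of the classifier in Theorem 9(a) used the learner only to exclude infinite ascending chains. Hence $\mathcal H$ is $K$-classifiable.

Conversely, let $\mathbf C$ be an $A$-recursive classifier for $\mathcal H$. Call $(\sigma,u)$ *good* if all entries of $u$ lie in $K$ and $\mathrm{content}(\sigma)=P_u$. The pair $(\Lambda,\Lambda)$ is good. Suppose that for every good pair there were $x\in K$ and $t$ such that $\mathbf C$ accepts $\sigma a_{ux}\#^t$. The pair $(\sigma a_{ux}\#^t,ux)$ would again be good. Iterating would give a text for an infinite set on which $\mathbf C$ accepts infinitely often, which is impossible.

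So fix a good pair $(\sigma,u)$ with no such $x$ and $t$. If $x\notin K$, then $\sigma a_{ux}\#\#\cdots$ is a text for $H_{ux}\in\mathcal H$. Therefore
$$x\notin K\iff(\exists t)\,[\mathbf C\text{ accepts }\sigma a_{ux}\#^t].$$
The complement of $K$ is thus r.e. in $A$, and $K\le_T A$. ■
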